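# ON THE SMOOTHNESS NEEDED FOR SINGLE-SCENARIO OPTIMALITY THEOREMS IN ROBUST OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Sơn proved a nonsmooth multiplier rule for robust optimization that uses one worst-case scenario per constraint. We ask when its generalized gradients can be replaced by Fréchet subgradients at nearby points and scenarios, with a residual tending to zero in norm. Let the uncertainty sets be compact, convex and finite dimensional. Let the constraints be uniformly Lipschitz in the decision and concave in the parameters, with parameter gradients having a concave modulus of continuity $\omega$. In $\ell^p$, $2\le p<\infty$, the stronger rule holds for all such problems if and only if
$$\liminf_{t\downarrow0}\frac{\log(\omega(t)/t)}{(\log(1/t))^{1/p}}=0.$$
Sufficiency holds in every space with modulus of convexity of power type $p$. The examples proving necessity have one scalar parameter, satisfy all the hypotheses of Lee and Sơn, and are $C^{1,\alpha}$ in the parameter for every $\alpha<1$.

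*2020 Mathematics Subject Classification.* 90C17, 90C46, 49J52, 46B20.

*Key words and phrases.* robust optimization, Lagrange multipliers, Fréchet subgradients, max functions, uniform convexity.

## 1. Introduction

Let $f$ be a locally Lipschitz function on a Banach space $X$. Given uncertainty sets $\mathcal V_i$ and functions $g_i:X\times\mathcal V_i\to\mathbb R$, we study the robust problem
$$\text{(RP)}\qquad \inf\{f(x)\mid g_i(x,v_i)\le0,\ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\}.$$
Suppose that each $\mathcal V_i$ is convex and each $g_i(x,\cdot)$ is concave. For smooth data, Jeyakumar, Li and Lee [9] showed that a local minimizer $x^*$ satisfies a multiplier rule with only one scenario $v_i$ per constraint. Lee and Sơn [11] extended this to Clarke regular constraints with upper semicontinuous generalized gradients, obtaining
$$0\in\lambda_0\partial f(x^*)+\sum_{i=1}^m\lambda_i\partial_xg_i(x^*,v_i).\tag{1.1}$$

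Without uncertainty, more is true in reflexive spaces. The fuzzy calculus [6, 12] supplies Fréchet subgradients at points near $x^*$ whose Lagrange combination is arbitrarily small in norm, and (1.1) follows by taking weak limits. It is natural to ask whether the single-scenario theorem can be strengthened in the same way.

Fréchet and limiting subgradients of general supremum functions were estimated by Mordukhovich and Nghia [13] and by Pérez-Aros [15]. Robust optimality conditions with such subgradients were given by Chuong [3] and by Saadati and Oveisiha [16]. These results take convex combinations over scenarios. Guo, Ye and Zhang [7] obtained estimates with a single maximizer for continuously differentiable data in finite dimensions.

We show that the answer depends on both the smoothness in $v$ and the geometry of $X$. If $\omega$ is a modulus of continuity of $\nabla_vg_i(x,\cdot)$, put
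$$e_p(\omega):=\liminf_{t\downarrow0}\frac{\log(\omega(t)/t)}{(\log(1/t))^{1/p}}.$$
For uniformly Lipschitz constraints, concave on finite-dimensional compact convex uncertainty sets, the stronger rule is valid in $\ell^p$, $2\le p<\infty$, exactly when $e_p(\omega)=0$. For instance, the modulus $t\exp((\log(1/t))^{1/3})$ suffices in $\ell^2$ and does not suffice in $\ell^3$. The critical smoothness thus lies strictly between $C^{1,1}$ and all the classes $C^{1,\alpha}$, $\alpha<1$.

The proofs borrow three ideas. Quadratic regularization of an inner maximization is standard. Accumulating a gain from uniform convexity over dyadic scales is the mechanism of the distortion bounds of Bourgain [2] and Laakso [10]. Adding ever finer perturbations in new directions, as our example does, goes back to Nash [14].

Section 2 contains the estimate for max functions, and Section 3 derives the optimality theorem. Section 4 constructs the examples and completes the characterization.

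## 2. Preliminaries

### 2.1. Subgradients and moduli

Throughout, $2\le p<\infty$ and $1/p+1/q=1$. The closed ball is written $B(x,t)$.

For a locally Lipschitz function $h$, the symbols $h^0(x;d)$ and $\partial h(x)$ denote Clarke's directional derivative and generalized gradient [4]. A functional $\xi\in X^*$ is a *Fréchet subgradient*, written $\xi\in\hat\partial h(x)$, if
$$h(y)\ge h(x)+\langle\xi,y-x\rangle-o(\|y-x\|).$$
One always has $\hat\partial h(x)\subset\partial h(x)$.

**Theorem 2.1.** *Let $X$ be reflexive, and let all functions below be locally Lipschitz.*

(i) *The set of points $x$ with $\hat\partial h(x)\neq\emptyset$ is dense.*

(ii) *If $\xi\in\hat\partial(h_0+\dots+h_m)(x)$ and $\delta>0$, there are $x_i\in B(x,\delta)$ and $\xi_i\in\hat\partial h_i(x_i)$ with $\|\xi-\sum\xi_i\|\le\delta$.*

(iii) *If $\alpha,t>0$ and $h\ge h(x)-\alpha t$ on $B(x,t)$, then $h$ has a Fréchet subgradient of norm at most $3\alpha$ at a point of $B(x,t)$.*

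*Proof.* For (i) and (ii), see [6] and [12, Chapter 2]. In (iii), Ekeland's principle [5] gives $x'\in B(x,t/2)$ minimizing $h+2\alpha\|\cdot-x'\|$ on $B(x,t)$. Now apply (ii). □

We call $X$ *$p$-convex* if there is $c_X>0$ such that
$$\Big\|\frac{a+b}2\Big\|\le1-c_X\|a-b\|^p\qquad\text{whenever }\|a\|,\|b\|\le1.\tag{2.1}$$
Such a space is reflexive. Hilbert spaces are $2$-convex, and $\ell^r$ and $L^r[0,1]$ are $\max\{2,r\}$-convex for $1<r<\infty$ [8].

A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The ratio $\omega(t)/t$ is then nonincreasing, and $e_p(\omega)\in[0,\infty]$.

### 2.2. Max functions

Let $U\subset X$ be open, let $\mathcal V$ be a nonempty compact convex subset of a Euclidean space, and let $g:U\times\mathcal V\to\mathbb R$. Put
$$\psi(x):=\max_{v\in\mathcal V}g(x,v),\qquad \mathcal V(x):=\{v\in\mathcal V\mid g(x,v)=\psi(x)\}.$$
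The first four conditions below are those of [11]. In the fifth, gradients are taken in the affine hull of $\mathcal V$.

**Assumptions**

- (A1) $g$ is jointly upper semicontinuous.
- (A2) The functions $g(\cdot,v)$ have a common Lipschitz constant.
- (A3) Each $g(\cdot,v)$ is Clarke regular.
- (A4) The map $(x,v)\mapsto\partial_xg(x,v)$ is weak\* upper semicontinuous.
- (H$_\omega$) Each $g(x,\cdot)$ is concave and differentiable, and for some $M$ independent of $x$,
$$|\nabla_vg(x,v)-\nabla_vg(x,w)|\le M\omega(|v-w|)\qquad(v,w\in\mathcal V).$$

Only (A2) and (H$_\omega$) are used in this section. Together they make $g$ continuous.

**Lemma 2.2.** *Under (A2) and (H$_\omega$), there is $C$ such that, for $v\in\mathcal V$, $0<t\le1$ and $\|x-y\|\le t$,*
$$|\nabla_vg(y,v)-\nabla_vg(x,v)|\le C\big(\sqrt t+\omega(\sqrt t)\big).$$

*Proof.* We may assume that $\mathcal V$ contains a ball $B(v_0,\varrho)$. Let $D=g(y,\cdot)-g(x,\cdot)$, so that $|D|\le Lt$, where $L$ is the constant in (A2). Put $\tau=\sqrt t$ and $v_\tau=v+\tau(v_0-v)$. Then $B(v_\tau,\tau\varrho)\subset\mathcal V$, and the mean value theorem gives
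$$\tau\varrho|\nabla D(v_\tau)|\le2Lt+2M\tau\varrho\,\omega(\tau\varrho).$$
Also $|\nabla D(v)-\nabla D(v_\tau)|\le2M\omega(\tau\operatorname{diam}\mathcal V)$. The claim follows because $\omega(\lambda\tau)\le\max\{1,\lambda\}\omega(\tau)$. □

For the next lemma, let the Lipschitz constant in (A2) be $1$. Fix a ball $B=B(\bar x,r)\subset U$, a nonempty compact convex set $\mathcal W\subset\mathcal V$, and $\varepsilon\in(0,1]$. For $\kappa>0$ and $a\in\mathcal W$, define
$$G_{\kappa,a}(x):=\max_{v\in\mathcal W}\{g(x,v)-\kappa|v-a|^2\}.$$
Write $G=G_{\kappa,a}$, and let $V(x)$ be the unique maximizer. Strong concavity gives
$$g(x,w)-\kappa|w-a|^2\le G(x)-\kappa|w-V(x)|^2\qquad(w\in\mathcal W).\tag{2.2}$$
Take $w=V(y)$, exchange $x$ and $y$, and add the two inequalities. This yields $\kappa|V(x)-V(y)|^2\le\|x-y\|$.

Hence, for every $z\in B$, the function
$$G^z(y):=\max_{v\in\mathcal W}\{g(y,v)-\kappa|v-a|^2-\varepsilon\kappa|v-V(z)|^2\}$$
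satisfies
$$G(y)-\varepsilon\|y-z\|\le G^z(y)\le G(y).\tag{2.3}$$
Up to an additive constant, $G^z$ equals $G_{(1+\varepsilon)\kappa,a'}$ with $a'=(a+\varepsilon V(z))/(1+\varepsilon)\in\mathcal W$.

For integers $k\ge0$, put $t_k=2^{-k}r$. The least rate of descent at scale $t_k$ is
$$s_k(\kappa):=\inf\Big\{\frac{G_{\kappa,a}(x)-\inf_{B(x,t_k)}G_{\kappa,a}}{t_k}\ \Big|\ a\in\mathcal W,\ B(x,t_k)\subset B\Big\}\in[0,1].$$
Finally, set
$$E(\kappa):=\min_{k\ge0}\{s_k(\kappa)^q+\varepsilon^qk\}.$$

**Lemma 2.3.** *If $X$ is $p$-convex, then $E((1+\varepsilon)\kappa)\le E(\kappa)+C_0\varepsilon^q$, where $C_0$ depends only on $p$ and $c_X$.*

*Proof.* Let $k$ attain $E(\kappa)$, and write $s=s_k(\kappa)$, $t=t_k$, $\kappa'=(1+\varepsilon)\kappa$. Given $\iota>0$, choose $G=G_{\kappa,a}$ and $B(x,t)\subset B$ with
$$\inf_{B(x,t)}G\ge G(x)-(s+\iota)t.\tag{2.4}$$
If $s\le\varepsilon$, then (2.3) with $z=x$ gives $s_k(\kappa')\le2\varepsilon$ on letting $\iota\downarrow0$. This proves the lemma in that case.

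Suppose that $s>\varepsilon$, and put $b=\varepsilon^q/s^{q-1}\le s$. The choice of $k$ gives $s_{k+i}(\kappa)^q\ge s^q-\varepsilon^qi$. If $s_{k+i}(\kappa)\le s$, the left side is at most $s^{q-1}s_{k+i}(\kappa)$. So in all cases
$$s_{k+i}(\kappa)\ge s-bi\qquad(i\ge0).\tag{2.5}$$
In particular, there is $x'\in B(x,t/2)$ with
$$G(x')\le G(x)-(s-b-\iota)t/2.\tag{2.6}$$

We use (2.3) at the extrapolated point $z=2x'-x\in B(x,t)$. Let $y\in B(x',t/2)$, and put $w=2\|y-z\|/t$ and $u=c_Xw^p$. Applying (2.1) to $2(x'-x)/t$ and $2(y-x')/t$ gives $\|y-x\|\le(1-u)t$. Thus $u\le1$ and $B(y,ut)\subset B(x,t)$.

If $u>0$, choose $i\ge0$ with $u/2<2^{-i}\le u$. By (2.5),
$$G(y)-\inf_{B(x,t)}G\ge2^{-i}t(s-bi)\ge(su/2-b)t.$$
The resulting bound also holds if $u=0$. Combining it with (2.3), (2.4) and (2.6), we obtain
$$G^z(x')-G^z(y)\le\big(s+3b+3\iota+\varepsilon w-c_Xsw^p\big)\frac t2.$$
Young's inequality gives $\varepsilon w-c_Xsw^p\le C\varepsilon^qs^{1-q}=Cb$. Letting $\iota\downarrow0$, we get $s_{k+1}(\kappa')\le s+(C+3)b$. Since $b\le s$,
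$$s_{k+1}(\kappa')^q\le s^q+C's^{q-1}b=s^q+C'\varepsilon^q.$$
Using the index $k+1$ in $E(\kappa')$ completes the proof. □

**Theorem 2.4.** *Let $X$ be $p$-convex, and assume (A2) and (H$_\omega$) with $e_p(\omega)=0$. For every $\xi\in\hat\partial\psi(\bar x)$, there are $\bar v\in\mathcal V(\bar x)$ and sequences*
$$(x_n,v_n)\to(\bar x,\bar v),\qquad\xi_n\in\hat\partial_xg(x_n,v_n),\qquad\|\xi_n-\xi\|\to0.$$

*Proof.* After subtracting $\langle\xi,\cdot\rangle$ and multiplying by a positive constant, we may assume that $\xi=0$ and that the Lipschitz constant is $1$. Put $C_1=(2^q+2C_0)^{1/q}$, and fix $0<\delta\le1/C_1$.

Choose $r\in(0,\delta]$ such that $B=B(\bar x,r)\subset U$ and $\psi\ge\psi(\bar x)-\delta r$ on $B$. The compact convex set
$$\mathcal W:=\{v\in\mathcal V\mid g(\bar x,v)\ge\psi(\bar x)-2r\}$$
contains $\mathcal V(x)$ for every $x\in B$. Choose $\kappa_0>0$ with $\kappa_0(\operatorname{diam}\mathcal V)^2\le\delta r$. Then $s_0(\kappa_0)\le2\delta$.

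**Slow descent persists for a large penalty.** Let $\tau\in(0,r]$ be so small that $\Lambda:=\log(1/\tau)\ge\delta^{-q}$. Set
$$\varepsilon=\Lambda^{-1/q},\qquad n=\lceil\delta^q\Lambda\rceil,\qquad\kappa=(1+\varepsilon)^n\kappa_0.$$
Then $n\varepsilon^q\le2\delta^q$ and
$$\kappa\ge\kappa_0\exp(\delta^q\Lambda^{1/p}/2).\tag{2.7}$$
Applying Lemma 2.3 $n$ times gives $E(\kappa)\le(C_1\delta)^q\le1$. Hence $s_k(\kappa)\le C_1\delta$ for some $k\le\Lambda$, and the scale $t=t_k$ satisfies $t\ge\tau r\ge\tau^2$. Choose $G=G_{\kappa,a}$ and $B(x,t)\subset B$ with
$$G\ge G(x)-(C_1+1)\delta t\quad\text{on }B(x,t).\tag{2.8}$$

**One scenario has slow descent.** Since $\sqrt t\ge\tau$, the bound in Lemma 2.2 is at most
$$\mu:=C\big(1+\omega(\tau)/\tau\big)\sqrt t.$$
Put $v=V(x)$. For $y\in B(x,t)$ and $w\in\mathcal W$,
$$g(y,w)-g(x,w)\le g(y,v)-g(x,v)+\mu|w-v|.$$
Add (2.2) and maximize over $w$ to get
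$$G(y)-G(x)\le g(y,v)-g(x,v)+\frac{\mu^2}{4\kappa}.$$
By (2.7),
$$\frac{\mu^2}{4\kappa t}\le\frac{C^2}{4\kappa_0}\Big(1+\frac{\omega(\tau)}\tau\Big)^2\exp(-\delta^q\Lambda^{1/p}/2).$$
Because $e_p(\omega)=0$, we can choose $\tau$ so that the right side is at most $\delta$. Then (2.8) gives $g(\cdot,v)\ge g(x,v)-(C_1+2)\delta t$ on $B(x,t)$.

By Theorem 2.1(iii), $g(\cdot,v)$ has a Fréchet subgradient of norm at most $3(C_1+2)\delta$ at a point of $B(\bar x,\delta)$. Moreover, $g(\bar x,v)\ge\psi(\bar x)-2\delta$. Let $\delta\downarrow0$ and use the compactness of $\mathcal V$. □

## 3. Necessary optimality conditions with a single scenario

We return to (RP), with $f$ locally Lipschitz and each $\mathcal V_i$ a nonempty compact convex subset of a Euclidean space. The functions $\psi_i$ and the sets $\mathcal V_i(x)$ are formed from $g_i$ as in Subsection 2.2.

**Definition 3.1.** A feasible point $x^*$ satisfies the *single-scenario Fréchet condition* (SF) if there are $v_i\in\mathcal V_i(x^*)$, multipliers $\lambda_i\ge0$ with
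$$\sum_{i=0}^m\lambda_i=1,\qquad\lambda_ig_i(x^*,v_i)=0\quad(i=1,\dots,m),$$
and sequences $x_i^n\to x^*$, $v_i^n\to v_i$, $\xi_0^n\in\hat\partial f(x_0^n)$, $\xi_i^n\in\hat\partial_xg_i(x_i^n,v_i^n)$ such that
$$\Big\|\sum_{i=0}^m\lambda_i\xi_i^n\Big\|\to0.$$

When the $\mathcal V_i$ are singletons, this is the usual fuzzy Fritz John condition.

**Theorem 3.2.** *Let $X$ be $p$-convex. Suppose that every $g_i$ satisfies (A2) and (H$_\omega$) with $e_p(\omega)=0$. Then every local minimizer of (RP) satisfies (SF).*

*Proof.* Let $x^*$ be a local minimizer. For $\lambda$ in the standard simplex of $\mathbb R^{m+1}$, put
$$F(x,\lambda)=\lambda_0(f(x)-f(x^*))+\sum_{i=1}^m\lambda_i\psi_i(x).$$
The function $\max_\lambda F(\cdot,\lambda)$ has a local minimum, equal to $0$, at $x^*$. Since $F$ is affine in $\lambda$, Theorem 2.4 applies to it near $x^*$. It gives $\lambda$ with $F(x^*,\lambda)=0$, and elements of $\hat\partial_xF(x^n,\lambda^n)$ tending to zero in norm, where $(x^n,\lambda^n)\to(x^*,\lambda)$. In particular, $\lambda_i\psi_i(x^*)=0$ for $i\ge1$.

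By Theorem 2.1(ii), and by (i) for indices with $\lambda_i^n=0$, there are $x_0^n,z_i^n\to x^*$, $\xi_0^n\in\hat\partial f(x_0^n)$ and $\zeta_i^n\in\hat\partial\psi_i(z_i^n)$ with
$$\Big\|\lambda_0^n\xi_0^n+\sum_{i=1}^m\lambda_i^n\zeta_i^n\Big\|\to0.$$
These subgradients are bounded, so $\lambda^n$ may be replaced by $\lambda$.

Now apply Theorem 2.4 to each $\zeta_i^n$. We find $w_i^n\in\mathcal V_i(z_i^n)$ and a triple $(x_i^n,v_i^n,\xi_i^n)$ within $1/n$ of $(z_i^n,w_i^n,\zeta_i^n)$ such that $\xi_i^n\in\hat\partial_xg_i(x_i^n,v_i^n)$. Along a subsequence, $w_i^n\to v_i$, and $v_i\in\mathcal V_i(x^*)$ by continuity. □

*Remark 3.3.* Let $\partial_Lf(x)$ and $\bar\partial_xg(x,v)$ be the sets of weak limits of Fréchet subgradients along $x_n\to x$ and $(x_n,v_n)\to(x,v)$, respectively. In a reflexive space, (SF) and (A2) imply
$$0\in\lambda_0\partial_Lf(x^*)+\sum_{i=1}^m\lambda_i\bar\partial_xg_i(x^*,v_i),$$
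with no convex hull. Under (A4) we have $\bar\partial_xg_i\subset\partial_xg_i$, so (1.1) follows without (A3).

## 4. Examples

Some smoothness in $v$ is needed even on the line.

**Example 4.1.** Let $X=\mathbb R$, $\mathcal V=[-1,1]$ and $g(x,v)=-|x-v|$. Then $\psi=0$ near the origin, while every Fréchet subgradient of every $g(\cdot,v)$ equals $\pm1$.

The main example is Clarke regular and reaches the threshold of Theorem 2.4. We index the coordinates of $\ell^p$ by $j\ge0$.

**Theorem 4.2.** *Let $2\le p<\infty$ and $c>0$. There are $g:\ell^p\times[-2,2]\to\mathbb R$ and $M,\eta>0$ with the following properties.*

(i) *The function $g$ satisfies (A1)–(A4), and $v\mapsto g(x,v)+v^2/4$ is concave for every $x$.*

(ii) *The derivative $\nabla_vg$ exists and is bounded. For $0<t=|v-w|\le1/2$,*
$$|\nabla_vg(x,v)-\nabla_vg(x,w)|\le Mt\exp\big(c(\log(1/t))^{1/p}\big).$$

(iii) *The max function $\psi$ has a global minimizer $x^*$ with $|x_0^*|<1$.*

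(iv) *If $|x_0|<1$, $v\in[-2,2]$ and $\xi^*\in\hat\partial_xg(x,v)$, then $\|\xi^*\|>\eta$.*

We start from $v^2/2-(v-x_0)^2$. Its max function is $x_0^2$ for $|x_0|\le1$, but its sections are critical at $x_0=v$. Each step of the construction replaces a term $-Z^2$, near $Z=0$, by $W(Z)-(\varphi(Z)-y)^2$, where $y$ is a new coordinate. The next step treats the new square.

A step multiplies the curvature in $v$ by about $\varphi'(Z)^2$ and creates a gradient component proportional to $W'(Z)$. We stop once these components are large in $\ell^q$. The following profiles keep the curvature small until then.

**Lemma 4.3.** *There are smooth, odd, increasing functions $\theta_j$ on $\mathbb R$, $j\ge1$, such that $\sigma_j:=|\theta_j|^q$ is $C^2$ and the following hold, with $A$ depending only on $p$.*

(a) *The $\theta_j$ are bounded in $C^2$ on each bounded interval, uniformly in $j$.*

(b) *$|\theta_j(Z)|>1$ for $|Z|\ge1/4$.*

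(c) *On $[-1/4,1/4]$, one has $|\theta_j|\le\theta_j'$, $|\sigma_j'|\le A|\theta_j|$ and $|\sigma_j''|\le A\theta_j'$.*

(d) *If $\sum_{j=1}^J\sigma_j(Z_j)\le1$, then $\sum_{j=1}^J\theta_j'(Z_j)\le AJ^{1/p}$.*

*Proof.* Fix an odd integer $k\ge p+1$, so that $kq\ge k+1\ge4$. Given $j$, put $\nu=j^{-1/(kq)}$. Define $\rho=\rho(Z)$ by
$$12Z=\rho+\arctan(\rho/\nu),$$
and set $\theta_j=\rho^k$. The function $\rho$ is odd, increasing, and convex on $[0,\infty)$. Differentiation gives
$$\rho'\le12\min\{1,\ \nu+\rho^2/\nu\},\qquad|\rho\rho''|\le2\rho'^2.$$
These bounds imply (a), and $1+\pi/2<3$ implies (b).

Convexity gives $|\theta_j|\le|Z|\theta_j'$. On $[-1/4,1/4]$ we have $|\rho|\le3$ and
$$|\sigma_j'|=kq|\rho|^{kq-1}\rho',\qquad|\sigma_j''|\le kq(kq+1)|\rho|^{kq-2}\rho'^2.$$
Since $\theta_j'=k\rho^{k-1}\rho'$ and $kq\ge k+1$, this proves (c).

Finally, with $u=|\rho|/\nu$,
$$\theta_j'\le12k\nu^k(u^{k-1}+u^{k+1})\le24k\nu^k(1+u^{kq})=24k\big(j^{-1/q}+j^{1/p}\sigma_j\big).$$
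Summing over $j\le J$ proves (d). □

*Proof of Theorem 4.2.*

**Choice of constants.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For $|y|\le3/2$, put
$$\varphi_j(Z)=Z+\varepsilon\theta_j(Z),\qquad W_j(Z)=\varepsilon\int_0^Z\theta_j,$$
$$P_j(Z,y)=\chi\Big(\frac Z{2T}\Big)\big[Z^2+W_j(Z)-(\varphi_j(Z)-y)^2\big].$$
For $\varepsilon=0$ the bracket equals $2Zy-y^2$, so $\partial_ZP_j=O(1)$ and $\partial_Z^2P_j=O(1/T)$ as $T\to\infty$. By (a), we can fix first $T\ge1$ and then $\varepsilon\in(0,1/100]$ such that $4A\varepsilon\le c$ and, for all $j$,
$$|\partial_ZP_j|\le T,\qquad|\partial_Z^2P_j|\le\tfrac1{10},\qquad\varepsilon\|\theta_j\|_{C^2[-2T,2T]}\le\tfrac1{100}.\tag{4.1}$$
A large number $N$ is chosen last. The constants denoted by $C$ or implicit in $O(\cdot)$ do not depend on $N$, on the indices, or on the point.

**The construction.** Fix a smooth $\gamma:\mathbb R\to[-3/2,3/2]$ with $0\le\gamma'\le1$ and $\gamma(s)=s$ on $[-1,1]$. For $x\in\ell^p$, put $y_j=\gamma(N^{2j}x_j)$.

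For $J\ge1$, define functions of $(Z,S)\in\mathbb R\times[0,\infty)$ by $Q_{J+1}^J=0$ and, for $j=J,\dots,1$,
$$Q_j^J(Z,S)=\chi(S)\big[P_j(Z,y_j)+N^{-2}Q_{j+1}^J(Z^+,S^+)\big],\tag{4.2}$$
where
$$Z^+=N(\varphi_j(Z)-y_j),\qquad S^+=S+\sigma_j(Z).$$
These functions vanish for $S\ge1$. By (b), the second summand in (4.2) and its derivatives vanish for $|Z|\ge1/4$. Hence $Q_j^J=0$ for $|Z|\ge2T$.

Let $\|Q\|_*$ be the largest of the supremum norms of $Q,Q_Z,Q_S,Q_{ZS},Q_{SS}$. On functions vanishing for $S\ge1$, the chain rule shows that
$$Q\mapsto N^{-2}\chi(S)Q(Z^+,S^+)$$
has operator norm at most $C/N\le1/e$. Therefore $Q_j^J$ converges, as $J\to\infty$, to a function $Q_j$. The limits also satisfy (4.2), and uniformly in $x$,
$$\|Q_j^J\|_*\le C,\qquad\|Q_j-Q_j^J\|_*\le Ce^{j-J}.\tag{4.3}$$

Put $H_j=-Z^2+Q_j$ and
$$h(x,v)=\tfrac12v^2+N^{-2}H_1(N(v-y_0),0).$$
Define $H_j^J$ and $h^J$ in the same way from $Q_j^J$. We have
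$$H_j=(1-\chi(S))(-Z^2)+\chi(S)\widehat H_j,\tag{4.4}$$
where
$$\widehat H_j(Z,S)=\begin{cases}W_j(Z)+N^{-2}H_{j+1}(Z^+,S^+),&|Z|\le T,\\-Z^2+P_j(Z,y_j),&|Z|\ge1/4.\end{cases}\tag{4.5}$$
The same identities hold with the superscript $J$.

To each $(x,v)$ we attach sequences by $Z_1=N(v-y_0)$, $S_0=0$, $a_0=1$ and, for $j\ge1$,
$$Z_{j+1}=N(\varphi_j(Z_j)-y_j),\qquad S_j=S_{j-1}+\sigma_j(Z_j),\qquad a_j=a_{j-1}\chi(S_{j-1}).$$
By (b), $S_j<1$ implies $|Z_i|<1/4$ for all $i\le j$.

**The function $h$ is strongly concave in $v$.** Write $\mathcal DH=H_{ZZ}+|H_Z|/(20N)$. We show by downward induction on $j$ that
$$\mathcal DH_j^J\le-\tfrac32\qquad(|Z|\le2N,\ S\ge0).\tag{4.6}$$
This holds for $H_{J+1}^J=-Z^2$. Since $\mathcal D$ is convex and differentiates only in $Z$, (4.4) reduces the inductive step to $\widehat H_j^J$. For $|Z|\ge1/4$, (4.1) gives
$$\mathcal D\widehat H_j^J\le-2+\tfrac1{10}+\tfrac15+\frac T{20N}\le-\tfrac32.$$

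For $|Z|<1/4$ we have $|Z^+|\le2N$. Let $H=H_{j+1}^J$, with derivatives evaluated at $(Z^+,S^+)$. By (4.3) and (c),
$$\partial_Z\widehat H_j^J=\varepsilon\theta_j+N^{-1}\varphi_j'H_Z+O(N^{-2}|\theta_j|),\tag{4.7}$$
$$\partial_Z^2\widehat H_j^J=\varepsilon\theta_j'+\varphi_j'^2H_{ZZ}+N^{-1}\varphi_j''H_Z+O(N^{-1}\theta_j').$$
The first error term is $N^{-2}\sigma_j'H_S$. The second is
$$2N^{-1}\varphi_j'\sigma_j'H_{ZS}+N^{-2}(\sigma_j''H_S+\sigma_j'^2H_{SS}).$$
By (4.1), $|\varphi_j''|+\varphi_j'/(20N)\le\varphi_j'^2/20$. Thus, for large $N$,
$$\mathcal D\widehat H_j^J\le2\varepsilon\theta_j'+\varphi_j'^2\,\mathcal DH\le2\varepsilon\theta_j'-\tfrac32(1+2\varepsilon\theta_j')\le-\tfrac32.$$
This proves (4.6). Since $H_1^J=-Z^2$ for $|Z|\ge2T$, we get $\partial_v^2h^J\le-1/2$ everywhere. Hence $h(x,v)+v^2/4$ is concave in $v$.

**The modulus of $\nabla_vh$.** Differentiating (4.2) twice and using (4.3), we find
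$$|\partial_Z^2Q_j^J(Z,S)|\le C+\varphi_j'(Z)^2\,|\partial_Z^2Q_{j+1}^J(Z^+,S^+)|.$$
The last term vanishes if $S^+\ge1$. While $S_j<1$, property (d) gives
$$\prod_{i=1}^j\varphi_i'(Z_i)^2\le\exp(2A\varepsilon j^{1/p})\le\exp(cj^{1/p}/2).$$
Iterating, we obtain $|\partial_v^2h^J|\le CJ\exp(cJ^{1/p}/2)$. By (4.3), for $t=|v-w|$,
$$|\nabla_vh(x,v)-\nabla_vh(x,w)|\le CtJ\exp(cJ^{1/p}/2)+Ce^{-J}.$$
The choice $J=\lceil\log(1/t)\rceil$ gives the estimate in (ii) for $h$. Boundedness of $\nabla_vh$ follows from (4.3).

**The function $h$ is Lipschitz in $x$.** Put $\xi_j=N^{2j}\partial h/\partial y_j$, so that $\partial h/\partial x_j=\gamma'(N^{2j}x_j)\xi_j$. From (4.2),
$$\xi_j=a_j\big[\partial_yP_j(Z_j,y_j)-N^{-1}\partial_ZQ_{j+1}(Z_{j+1},S_j)\big]\qquad(j\ge1).\tag{4.8}$$
If $j=0$ or $|Z_j|\le T$, then
$$N\xi_j=-a_j\,\partial_ZH_{j+1}(Z_{j+1},S_j).\tag{4.9}$$
Each $\xi_j$ is therefore continuous in $(x,v)$, and $|\xi_j|\le C$.

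Formula (4.7) remains valid for $|Z|\le T$ and in the limit $J\to\infty$. Combine it with (4.4) and (4.9). Whenever $j\ge1$, $S_{j-1}<1$ and $|Z_j|\le T$, we get
$$N\xi_{j-1}=2(a_{j-1}-a_j)Z_j-a_j\varepsilon_j\theta_j(Z_j)+\varphi_j'(Z_j)\xi_j,\tag{4.10}$$
where $\varepsilon_j=\varepsilon+O(N^{-2})\in[\varepsilon/2,2\varepsilon]$.

Suppose that $S_n<1$. Then (4.10) holds for $1\le j\le n$, with $|Z_j|<1/4$. The $a_j$ are nonincreasing in $[0,1]$, so taking $\ell^q$ norms gives
$$N\|(\xi_j)_{j<n}\|_q\le\tfrac12+2\varepsilon+2\|(\xi_j)_{j<n}\|_q+2|\xi_n|.$$
Hence $\|(\xi_j)_{j<n}\|_q\le C$. On the other hand, if $S_n\ge1$, then $\xi_j=0$ for $j>n$. It follows that $\|(\xi_j)_{j\ge0}\|_q\le L$ for a constant $L$.

The vector $\nabla_xh$ of partial derivatives is thus bounded in $\ell^q$ and weakly continuous in $(x,v)$. The identity
$$h(x+d,v)-h(x,v)=\int_0^1\langle\nabla_xh(x+sd,v),d\rangle\,ds\tag{4.11}$$
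holds for finitely supported $d$, and then for all $d$ by continuity. In particular, $h(\cdot,v)$ is $L$-Lipschitz.

**Definition of $g$ and proof of (i)–(iii).** Let $K$ be the compact convex set $\{x\mid|x_j|\le N^{-2j}\text{ for all }j\ge0\}$, and put
$$g(x,v)=h(x,v)+(L+1)\operatorname{dist}(x,K).$$
Conditions (A1) and (A2), the concavity statement and (ii) are inherited from $h$. By (4.11) and weak continuity,
$$\frac{h(x'+td,v)-h(x',v)}t\to\langle\nabla_xh(x,v),d\rangle\qquad(x'\to x,\ t\downarrow0).$$
The distance function is convex, so $g(\cdot,v)$ is Clarke regular and
$$\partial_xg(x,v)=\nabla_xh(x,v)+(L+1)\,\partial\operatorname{dist}(\cdot,K)(x).$$
This gives (A3) and (A4).

For $x\in K$, the function $g$ is within $CN^{-2}$ of $v^2/2-(v-x_0)^2$. Hence $|\psi(x)-x_0^2|<1/2$ on $K$, and any minimizer $x^*$ of $\psi$ on $K$ has $|x_0^*|<1$.

For $x\notin K$, moving toward the nearest point of $K$ decreases every $g(\cdot,v)$ at rate at least $1$. So $x^*$ is a global minimizer, which proves (iii). For the same reason, Fréchet subgradients outside $K$ have norm at least $1$.

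**There are no small Fréchet subgradients on $K$ when $|x_0|<1$.** Put $\eta=\varepsilon/(10N)$. Suppose that $x\in K$, $|x_0|<1$, and that $\xi^*\in\hat\partial_xg(x,v)$ has norm at most $\eta$. Testing along coordinate directions that stay in $K$ gives
$$\xi_j=\xi_j^*\ \text{ if }|y_j|<1,\qquad y_j\xi_j\le\eta\ \text{ if }|y_j|=1.\tag{4.12}$$

We claim that $|y_j|<1$ and $S_j\le1/2$ for all $j$. This holds for $j=0$. Assume it for all indices below $j$. Then $a_i=1$ for $i\le j$, and (4.9) and (4.12) give
$$|\partial_ZH_j(Z_j,S_{j-1})|=N|\xi_{j-1}|\le\varepsilon/10.$$
By (4.5) and (4.1), this forces $|Z_j|\le T$. So (4.10) becomes
$$\varphi_i'(Z_i)\xi_i=\varepsilon_i\theta_i(Z_i)+N\xi_{i-1}\qquad(1\le i\le j).\tag{4.13}$$
In particular, $|\xi_j|\le1/10$. By (4.8), $\xi_j=2(\varphi_j(Z_j)-y_j)+O(1/N)$, and therefore $|Z_j-y_j|\le1/2$.

If $|y_j|=1$, then $y_jZ_j\ge1/2$, so $y_j\theta_j(Z_j)>1$ by (b). Then (4.13) gives $y_j\xi_j\ge\varepsilon/5$, contrary to (4.12). Thus $|y_j|<1$, and $\xi_i=\xi_i^*$ for all $i\le j$. Taking $\ell^q$ norms in (4.13), we get
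$$\frac\varepsilon2S_j^{1/q}\le(N+2)\eta\le\frac\varepsilon5.$$
Hence $S_j\le1/2$, which proves the claim.

It follows that $a_j=1$ and $|Z_j|<1/4$ for every $j\ge1$. Let $x^{(j)}\in K$ be obtained from $x$ by replacing $x_j$ with $N^{-2j}$. This replaces $Z_{j+1}$ by $\widetilde Z=N(\varphi_j(Z_j)-1)$, and $\widetilde Z^2\ge N^2/2$. By (4.3),
$$g(x^{(j)},v)-g(x,v)=N^{-2j-2}\big[H_{j+1}(\widetilde Z,S_j)-H_{j+1}(Z_{j+1},S_j)\big]\le-\tfrac14N^{-2j}.$$
Since $\|x^{(j)}-x\|\le2N^{-2j}\to0$, we conclude that $\|\xi^*\|\ge1/8>\eta$. This contradiction proves (iv). □

Together, Theorems 3.2 and 4.2 give the characterization.

**Theorem 4.4.** *Let $\omega$ be a modulus, and let $(X,p)$ be one of the following:*

- *$X=\ell^p$ with $2\le p<\infty$;*
- *$X$ an infinite-dimensional Hilbert space, with $p=2$;*
- *$X=L^r[0,1]$ with $1<r<\infty$ and $p=\max\{2,r\}$.*

*For problems (RP) on $X$ with locally Lipschitz objective and finite-dimensional compact convex uncertainty sets, the following are equivalent.*

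(i) *$e_p(\omega)=0$.*

(ii) *Every local minimizer satisfies (SF) whenever the constraints satisfy (A2) and (H$_\omega$).*

(iii) *Every global minimizer satisfies (SF) whenever $f$ is linear, $m=1$, $\mathcal V_1=[-2,2]$, and $g_1$ is strongly concave in $v$ and satisfies (A1)–(A4) and (H$_\omega$).*

*Proof.* Theorem 3.2 shows that (i) implies (ii), and (iii) is a special case of (ii).

Suppose that $e_p(\omega)>0$, and apply Theorem 4.2 with $0<c<e_p(\omega)$. For small $t$ we have $t\exp(c(\log(1/t))^{1/p})\le\omega(t)$. Since $\nabla_vg$ is bounded, $g$ satisfies (H$_\omega$).

On $\ell^p\oplus_p\mathbb R\cong\ell^p$, consider the problem
$$\text{minimize }u\quad\text{subject to}\quad g(x,v)-u\le0,\ \ \forall v\in[-2,2].$$
The point $(x^*,\psi(x^*))$ is a global minimizer. Near it, every Fréchet subgradient of the constraint has the form $(\xi,-1)$ with $\|\xi\|>\eta$. For $\lambda_0,\lambda_1\ge0$ with sum $1$,
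$$\|\lambda_0(0,1)+\lambda_1(\xi,-1)\|\ge\max\{\lambda_1\eta,\ |\lambda_0-\lambda_1|\}\ge\eta/3.$$
So (SF) fails.

Each listed space contains a complemented copy of $\ell^p$ (see [1, Section 6.4] for $L^r$). Hence there is a bounded linear surjection $R:X\to\ell^p$. Composition with $R$ preserves the hypotheses in (iii). By the open mapping theorem, $\hat\partial(F\circ R)(x)=R^*\hat\partial F(Rx)$ for Lipschitz $F$, and $R^*$ is bounded below. The counterexample therefore transfers to $X$. □

*Remark 4.5.* (i) The problem just constructed satisfies the constraint qualification (ENMFCQ) of [11], with the direction $(0,1)$. It thus meets every hypothesis of the KKT theorem of Lee and Sơn, yet their conclusion cannot be strengthened to (SF).

(ii) Theorem 3.2 applies in $\mathbb R^n$ whenever $e_2(\omega)=0$. Our example uses infinitely many coordinates, and we have not determined whether this condition is also necessary in finite dimensions.
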